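# Step sizes in split feasibility problems for total asymptotically strict pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the constant step sizes $\alpha,\gamma$ can be enlarged in the algorithm of Yang, Chang, Cho and Kim for two total asymptotically strict pseudocontractions $S,T$ with constants $\beta,\kappa$. The known conditions are $1-\alpha>\beta$ and $\tau:=\gamma\|A\|^2/(1-\kappa)<1$. We construct planar examples in which the algorithm fails for $1-\alpha\le e^{-C/\beta}$ and for $1-\alpha\le c\beta\tau$. Conversely, suppose that $S$ acts in $\mathbb R^d$, that every fixed point of $S$ solves the problem, and that $\beta,\tau\le1/2$. Then bounded trajectories approach the solution set whenever $1-\alpha$ exceeds both $e^{-c_d/\beta}$ and $C_d\beta\tau\log(1/\tau)$. Thus, for the modified Mann iteration on compact convex sets of fixed dimension $d\ge2$, the margin $1-\alpha$ needed to approach the fixed point set is exponentially small in $1/\beta$. An analogous condition gives weak convergence in Hilbert spaces when $S^{q+1}=S$.

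**AMS Subject Classification:** 47H09; 47J25.

**Keywords:** split feasibility problem, total asymptotically strict pseudocontraction, modified Mann iteration, step size, logarithmic spiral

## 1. Introduction and preliminaries

In what follows, $H_1,H_2$ are real Hilbert spaces, $F(S)$ is the set of fixed points of $S$, and $c,C$ are positive absolute constants whose values may change.

Let $G\subset H_1$ be nonempty, closed and convex, and let $0\le\beta<1$. A mapping $S:G\to G$ is a *$\beta$-strict pseudocontraction*, or briefly is *$\beta$-strict*, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\beta\|(I-S)x-(I-S)y\|^2,\qquad x,y\in G.\tag{1.1}$$
This notion is due to Browder and Petryshyn [1]. It means that $\beta I+(1-\beta)S$ is nonexpansive. Hence $F(S)$ is closed and convex, and $S$ is $\frac{1+\beta}{1-\beta}$-Lipschitzian.

An asymptotic version of (1.1) was studied by Liu [2] and by Kim and Xu [3]. Yang, Chang, Cho and Kim [4] extended it as follows.

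**Definition 1.1** $S$ is a *total asymptotically $\beta$-strict pseudocontraction* if
$$\|S^nx-S^ny\|^2\le\|x-y\|^2+\beta\|(I-S^n)x-(I-S^n)y\|^2+\mu_n\phi(\|x-y\|)+\xi_n$$
for all $n\ge1$ and $x,y\in G$. Here $\mu_n,\xi_n\ge0$ tend to zero, and $\phi$ is continuous and strictly increasing with $\phi(0)=0$. The mapping is *uniformly Lipschitzian* if its iterates have a common Lipschitz constant.

The split feasibility problem originates with Censor and Elfving [5]. Given a bounded linear $A:H_1\to H_2$ and a mapping $T$ on $H_2$, its fixed point form asks for a point of
$$\Gamma=\{x\in F(S):Ax\in F(T)\}.$$
Extending a method of Moudafi [6], the authors of [4] proposed an algorithm which, for constant steps, reads
$$u_n=x_n+\gamma A^*(T^n-I)Ax_n,\qquad x_{n+1}=(1-\alpha)u_n+\alpha S^nu_n.\tag{1.2}$$
For $A=0$ this is the modified Mann iteration. Under the conditions listed in Section 2, [4, Theorem 2.1] gives weak convergence to a point of $\Gamma$ when
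$$0<\alpha<1-\beta,\qquad \gamma\|A\|^2<1-\kappa,\tag{1.3}$$
where $\kappa$ is the constant of $T$. The same bound on $\alpha$ occurs in [2,3].

**Remark 1.2** The theorem in [4] is stated for $N$ mappings of each kind, used cyclically. We use only $N=1$, since the statement fails for $N=2$: if $S_1=I$, $S_2=-I$ and $T_1=T_2=I$, then $S_2$ receives only even exponents and $\{x_n\}$ is constant.

For the ordinary Mann iteration, the mapping $-\frac{1+\beta}{1-\beta}I$ shows that the bound $1-\beta$ is sharp. For $\beta>0$, however, its iterates are unbounded, so it says nothing about (1.2). Our aim is to find how far (1.3) can be relaxed. Theorem 2.1 gives counterexamples, and Theorem 2.2 gives nearly matching convergence results in two settings.

We need two lemmas. In both, $K$ is a closed convex subset of a Hilbert space, $\beta\le1/3$, and $h:K\to K$ is a bijection such that $h$ and $h^{-1}$ are $\beta$-strict. Both mappings are then $2$-Lipschitzian, and
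$$\big|\|hx-hy\|^2-\|x-y\|^2\big|\le\beta\|(hx-x)-(hy-y)\|^2\le9\beta\|x-y\|^2.\tag{1.4}$$
The first lemma is a form of Zarantonello's inequality [7].

**Lemma 1.3** If a compactly supported probability measure $\nu$ on $K$ has barycenter $b$ and variance $V=\int\|y-b\|^2d\nu$, then $\|hb-\int h\,d\nu\|^2\le18\beta V$.

**Proof** The left side equals $\int\|hb-hy\|^2d\nu-\frac12\iint\|hy-hy'\|^2d\nu\,d\nu$. By (1.4), this is at most $(1+9\beta)V-(1-9\beta)V$. ∎

The second lemma reflects John's principle [8] that a near-isometry can turn only logarithmically as the scale decreases.

**Lemma 1.4** Let $hp=p$ and $\rho_h(x)=\|hx-p\|^2-\|x-p\|^2$. If $0<s\le1/2$ and $\beta\log(1/s)\le c$, then for all $x,x'\in K$,
$$|\rho_h(x')-\rho_h(x)|\le\frac{\|x'-x\|^2}{100s}+C\beta s\log(1/s)\,\|hx-x\|^2.$$

**Proof** The mapping $k(z)=h(x+z)-hx$ is a bijection between two convex sets containing $0$, and $k(0)=0$. Polarizing (1.4) gives
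$$|\langle kz,kz'\rangle-\langle z,z'\rangle|\le\tfrac32\beta\big(\|kz-z\|^2+\|kz'-z'\|^2\big).\tag{1.5}$$
Put $y=p-x$ and $f=x-hx$, so that $ky=y+f$. For $s\le t\le1$ define $f_t,\tilde f_t$ by
$$k(ty)=t(y+f_t),\qquad k^{-1}(t(y+f))=t(y+f-\tilde f_t).$$
Then $f_1=\tilde f_1=f$. Let $m$ be the maximum of $\|f_t-f\|^2$ and $\|\tilde f_t-f\|^2$ over $[s,1]$, and set
$$P(t)=\|f\|^2-2\langle f_t,y+f\rangle,\qquad Q(t)=\|f\|^2+2\langle y,\tilde f_t\rangle.$$
By (1.4),
$$\big|P(t)-\|f_t-f\|^2\big|\le\beta\|f_t\|^2,\qquad \big|Q(t)-\|\tilde f_t-f\|^2\big|\le\beta\|\tilde f_t\|^2.$$
For $1/2\le t/t'\le2$, apply (1.5) to $z=ty$ and $z'=k^{-1}(t'(y+f))$. This gives
$$|P(t)-Q(t')|\le6\beta(\|f_t\|^2+\|\tilde f_{t'}\|^2)\le24\beta(m+\|f\|^2).$$
At most $C\log(1/s)$ such comparisons connect any $P(t)$ or $Q(t)$ to $P(1)$, and $|P(1)|\le\beta\|f\|^2$. Thus $m\le C\beta\log(1/s)(m+\|f\|^2)$. For small $c$ it follows that
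$$m\le C\beta\log(1/s)\|f\|^2.$$
Finally, with $z=x'-x$,
$$\rho_h(x')-\rho_h(x)=\|kz\|^2-\|z\|^2-\tfrac2s\big(\langle kz,k(sy)\rangle-\langle z,sy\rangle\big)+2\langle kz,f_s-f\rangle.$$
Its modulus is at most $C\beta\|z\|^2/s+C\beta s\|f\|^2+4\|z\|\sqrt m$. Since $4\|z\|\sqrt m\le\|z\|^2/(200s)+800sm$, the lemma follows. ∎

## 2. Step sizes for the split feasibility problem

We work under the following conditions, taken from [4].

1. $S:G\to G$ and $T:H_2\to H_2$ are uniformly Lipschitzian total asymptotically strict pseudocontractions, with constants $\beta,\kappa$ and common $\mu_n,\xi_n,\phi$.
2. $\sum(\mu_n+\xi_n)<\infty$, and $\phi(t)=O(t^2)$ as $t\to\infty$.
3. $\Gamma\ne\emptyset$.

Let $0<\alpha<1$ and $\gamma>0$. A *trajectory* is a sequence satisfying (1.2) with all $u_n\in G$. We write
$$a=1-\alpha,\qquad \tau=\frac{\gamma\|A\|^2}{1-\kappa}.$$

**Theorem 2.1** In each case below there is a problem with $G=H_1$, $\mu_n=\xi_n=0$ and $\Gamma=\{0\}$ such that, for all the indicated step sizes, some bounded trajectory satisfies $\|x_n\|\ge3/4$ for every $n$.

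(I) $0<\beta<1$, $H_1=\mathbb R^2$, $A=0$, $S^7=I$ and $F(S)=\{0\}$. The steps satisfy $0<a\le e^{-C/\beta}$.

(II) $0<\beta<1$, $H_1=\mathbb R^2$, $H_2=\mathbb R$, $\|A\|=1$, $T=0$, $\kappa=0$, $S^3=S$ and $F(S)=\{0\}$. The steps satisfy $0<\gamma<1$ and $0<a\le c\beta\gamma$.

(III) $0<\kappa<1$, $H_1=\mathbb R$, $H_2=\mathbb R^2$, $\|A\|=1$, $S=I$ and $T^3=T$. The steps satisfy $1-c\kappa\le\gamma<1$.

**The proof of conclusion (I).** Identify $\mathbb R^2$ with $\mathbb C$, take $T=I$, and put $\zeta=e^{2\pi i/7}$. We twist the rotation by $\zeta$ near one orbit so that the displacements caused by averaging cancel. The twists are the classical logarithmic spiral maps; see [8,9].

(1) First we find angles $0=\theta_0<\theta_1<\dots<\theta_6<2\pi$ such that
$$\sum_{(j,k)\in\{(0,1),(1,3),(3,6)\}}(e^{-i\theta_j}-e^{-i\theta_k})(\zeta^k-\zeta^j)=0.\tag{2.1}$$
The chords $b_1=\zeta-1$, $b_2=\zeta^3-\zeta$, $b_3=\zeta^6-\zeta^3$ have successive angular gaps $3\pi/7$, $5\pi/7$, $6\pi/7$. All are less than $\pi$, so $\sum\ell_jb_j=0$ for some $\ell_1,\ell_2,\ell_3>0$.

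Put $\theta_1=\delta\ell_1$, $\theta_3=\theta_1+\delta\ell_2$ and $\theta_6=\theta_3+\delta\ell_3$. The left side of (2.1), divided by $\delta$, extends smoothly to $\delta=0$ with value $i\sum\ell_jb_j$. Since $b_1,b_2$ are independent over $\mathbb R$, the implicit function theorem solves (2.1) for a small $\delta>0$ and nearby positive $\ell_1,\ell_2$. Insert $\theta_2,\theta_4,\theta_5$ in the required order.

For each $t\in[0,1]$, the seven angles $(1-t)2\pi j/7+t\theta_j$ are distinct and lie in $[0,2\pi)$. By compactness, the corresponding points of the unit circle have mutual distances at least an absolute constant $m\in(0,1)$.

(2) Next we define $S$. Put $\omega=\beta m^2/(8\pi)$ and $R=\frac14e^{-1/\omega}$. For $0\le r\le1/4$ let
$$t(r)=\min\{1,\omega\log\tfrac1{4r}\},\qquad \Theta_j(r)=(1-t(r))\tfrac{2\pi j}7+t(r)\theta_j.$$
The disks $|z-\zeta^j|\le1/4$ are disjoint. Outside them set $Sz=\zeta z$. Inside them set, with indices modulo $7$,
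$$S\big(\zeta^j+e^{i\Theta_j(|w|)}w\big)=\zeta^{j+1}+e^{i\Theta_{j+1}(|w|)}w.$$
The definitions agree on the boundary circles. Moreover $S^7=I$, $F(S)=\{0\}$, and the disk $|z|\le2$ is invariant.

Let $7\nmid n$. On the $j$th disk, $S^n(\zeta^j+z)=\zeta^{j+n}+e^{i\psi(|z|)}z$, where $|e^{i\psi}-1|\ge m$ and $r|\psi'(r)|\le4\pi\omega$. Hence the derivative of $\beta I+(1-\beta)S^n$ has norm at most
$$|\beta+(1-\beta)e^{i\psi}|+4\pi\omega(1-\beta)\le1-\tfrac12\beta(1-\beta)m^2+4\pi\omega(1-\beta)=1.$$
The same bound holds outside the disks. The mapping is continuous and is smooth off finitely many circles, so it is nonexpansive. Thus every iterate of $S$ is $\beta$-strict.

(3) Finally we trap a trajectory. Let $a\le m^2R/672$, which holds if $a\le e^{-C/\beta}$. The residues $j_n=n(n-1)/2 \bmod 7$ repeat the pattern $0,1,3,6,3,1,0$. Write $x_n=\zeta^{j_n}+e^{i\theta_{j_n}}w_n$. If $|w_n|\le R$, then, with $j=j_n$ and $k=j_{n+1}$,
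$$w_{n+1}=\lambda_nw_n+af_n,\qquad \lambda_n=\alpha+ae^{i(\theta_j-\theta_k)},\qquad f_n=e^{-i\theta_k}(\zeta^j-\zeta^k).$$
We have $|\lambda_n|\le1$, $|1-\lambda_n|\le2a$ and $|f_n|\le2$. Also $|\lambda_1|\le1-am^2/4$, and (2.1) says that $f_1+\dots+f_7=0$.

Suppose that $n\equiv1\pmod 7$ and $|w_n|\le R/2$. Each step increases $|w|$ by at most $2a$, so the recursion is valid for the next seven steps. Therefore
$$|w_{n+7}|\le(1-am^2/4)|w_n|+\sum_{l=1}^74a^2(7-l)\le(1-am^2/4)\frac R2+84a^2\le\frac R2.$$
Thus $|x_1-1|\le R/2$ implies $3/4\le|x_n|\le5/4$ for all $n$.

**The proof of conclusions (II) and (III).** Here we bend the half-turn of a thin ellipse.

(1) First we construct the mapping. Fix a smooth even function $f_0$ with $f_0(0)=0$ and $f_0(\sigma)=1-|\sigma|$ for $|\sigma|\ge1/2$. Let $f=\varepsilon f_0$, where $\varepsilon>0$ is a small absolute constant, and let $w=\sqrt\beta/2$. On the ellipse $\sigma^2+(\eta/w)^2\le4$ define
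$$\Psi(\sigma+i\eta)=\sigma-w\eta f'(\sigma)+i\big(\eta+wf(\sigma)\big).$$
After dividing imaginary parts by $w$, this is a mapping of the disk of radius $2$ at $C^2$-distance $O(\varepsilon)$ from the identity, uniformly in $w$. For small $\varepsilon$ it is injective, the boundary of its image has positive curvature, and its image contains the disk of radius $3/2$. So the image $K$ of $\Psi$ is convex and contains the rectangle $|\operatorname{Re}z|\le5/4$, $|\operatorname{Im}z|\le w/4$.

The derivative $D\Psi$ differs from multiplication by $1+iwf'(\sigma)$ by $O(\varepsilon w^2)$. Its singular values are therefore $1+O(\varepsilon w^2)$. For small $\varepsilon$, the involution $g(z)=\Psi(-\Psi^{-1}z)$ of $K$ satisfies
$$\|Dg\|^2\le1+w^2,\qquad\|Dg+I\|\le1/4.$$
Let $S=gP_K$, where $P_K$ is the metric projection. Then $S^2=P_K$, $S^3=S$ and $F(S)=\{0\}$. Also, $S$ commutes with $Jz=-\bar z$.

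Put $\Delta=x-y$, $\Delta_1=P_Kx-P_Ky$ and $\Delta_2=Sx-Sy$. Since $K$ is convex and $\langle\Delta,\Delta_1\rangle\ge0$,
$$\|\Delta_2\|^2\le(1+w^2)\|\Delta\|^2,\qquad\|\Delta-\Delta_2\|\ge\|\Delta+\Delta_1\|-\tfrac14\|\Delta_1\|\ge\tfrac34\|\Delta\|.$$
Hence every iterate of $S$ is $\beta$-strict.

For $\pm\operatorname{Re}z\ge1/2$ we have $\Psi(z)=\pm1+(1\mp i\varepsilon w)(z\mp1)$. With $e^{i\vartheta}=(1+i\varepsilon w)/(1-i\varepsilon w)$, this gives
$$S(1+z)=-1-e^{i\vartheta}z\qquad(|\operatorname{Re}z|\le1/4,\ |\operatorname{Im}z|\le w/4).\tag{2.2}$$

(2) Next we find periodic trajectories. Let $0\le k<1$ and $0<a\le\varepsilon^2\beta(1-k)/64$. Write $\alpha e^{i\vartheta}-a=B+iD$. Then $0\le B\le1-\varepsilon^2w^2$, $0\le D\le2\varepsilon w$ and $D^2\le1-B^2$. Consequently
$$L:=1-B-\frac{kD^2}{1+kB}\ge\frac{(1-B)(1-k)}{1+kB}\ge\tfrac12\varepsilon^2w^2(1-k).$$
Set $t=2a/L\le1/4$, $y=Dt/(1+kB)\le w/4$ and $u=1-t+iky$. Substitution in (2.2) gives
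$$au+\alpha Su=-(1-t)+iy.\tag{2.3}$$

For (II), take $Az=\operatorname{Im}z$ and $k=(1-\gamma)^2$, so that $1-k\ge\gamma$. Passing from $x_n$ to $u_n$ multiplies the imaginary part by $1-\gamma$. Choose $x_1$ with $u_1=u$. Then $x_2$ is given by (2.3), and $u_2\in K$. Hence $x_3=u_2$ and $u_3=Ju$. By symmetry $u_5=u$, so the trajectory is periodic, with $|\operatorname{Re}x_n|=1-t$.

For (III), let $T$ be the mapping just constructed, with $\kappa$ in place of $\beta$, and let $A$ be the inclusion $\mathbb R\to\mathbb C$. Use (2.3) with $k=0$ and with $\gamma$ in place of $\alpha$. Odd steps exchange the points $\pm(1-t)$, and even steps fix them. ∎

We now turn to convergence beyond (1.3).

**Theorem 2.2** There is an absolute constant $c_0>0$ with the following property. Assume conditions 1–3, and let $\max\{a,\tau\}\le s\le1/2$.

(I) If $H_1=\mathbb R^d$, $\Gamma=F(S)$ and $\beta s\log(1/s)\le c_0d^{-6}a$, then $\operatorname{dist}(x_n,\Gamma)\to0$ for every bounded trajectory.

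(II) If $S^{q+1}=S$ for some $q\ge1$ and $\beta s\log(1/s)\le c_0q^{-2}a$, then every trajectory converges weakly to a point of $\Gamma$.

The assumption $\Gamma=F(S)$ holds if $A=0$, if $T=I$, or if $S$ has only one fixed point.

**The common part of the proof.** Since $a\le s$, the number $\beta\log(1/s)$ is at most $c_0d^{-6}$ in case (I) and at most $c_0$ in case (II). We take $c_0$ small enough for the estimates below.

(1) First we pass to the limit group of the iterates, a standard construction [10]. In case (I), let $\mathcal G$ consist of the limits, uniform on bounded sets, of sequences $S^{n_j}$ with $n_j\to\infty$. By the Arzelà–Ascoli theorem, $\mathcal G$ is a nonempty compact commutative semigroup. If $S^{n_j}\to h$ and $S^{m_j}\to h'$, we may assume $m_j-n_j\to\infty$. A cluster point $k$ of $S^{m_j-n_j}$ then satisfies $kh=h'$. Thus $\mathcal G$ is a compact abelian group. In case (II), let $\mathcal G=\{S,\dots,S^q\}$.

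In both cases every element of $\mathcal G$ is $\beta$-strict. Let $E$ be the identity of $\mathcal G$ and put $g=SE$. Since $hE=h$ for $h\in\mathcal G$, the powers of $g$ are dense in $\mathcal G$, and $S^n-g^n\to0$ uniformly on bounded sets. In case (II), $S^n=g^n$.

The set $K=E(G)=F(E)$ is closed and convex. The group acts on $K$ by bijections satisfying (1.4), and its common fixed point set is $F(S)$. Using Haar probability measure, put
$$\bar x=\int hx\,dh,\qquad r(x)^2=\int\|hx-\bar x\|^2dh\qquad(x\in K).$$
Integrating $\|hx-x\|^2\le4\|khx-kx\|^2$ over $k$ gives $\|hx-x\|\le4r(x)$. Also $r(hx)=r(x)$, and $r(x)\le2\|x-p\|$ for $p\in F(S)$.

Fix $p\in\Gamma$ and let $\rho(x)=\int\rho_h(x)\,dh$. Then $\|x-p\|^2+\rho(x)$ is $\mathcal G$-invariant, and $|\rho(x)|\le16\beta r(x)^2$. Define
$$\Phi_p(u)=\|u-p\|^2+\rho(Eu)+\tfrac1{100}\|u-Eu\|^2\qquad(u\in G).$$
The preceding bounds give
$$\tfrac12\|u-p\|^2\le\Phi_p(u)\le2\|u-p\|^2,\qquad r(Eu)^2\le32\,\Phi_p(u).\tag{2.4}$$

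(2) Next we estimate one step. Put
$$z_n=Eu_n,\quad y_n=g^nu_n=g^nz_n,\quad v_n=u_{n+1}-x_{n+1},$$
$$e_n=\|u_n-y_n\|,\quad b_n=\|u_n-z_n\|,\quad D_n=ae_n^2+\|v_n\|^2/s.$$
We claim that
$$\Phi_p(u_{n+1})\le\Phi_p(u_n)-\tfrac14D_n-\tfrac1{200}b_n^2+C\beta s\log(1/s)\,r(z_n)^2+\eta_n.\tag{2.5}$$
In case (I), $\eta_n\to0$ uniformly for $p$ in bounded subsets of $\Gamma$. In case (II), $\eta_n\le\delta_n(1+\|u_n-p\|^2)$ with $\sum\delta_n<\infty$. We omit errors of these forms in the calculation. They come from $S^n-g^n$ and from the last term of
$$\|u_n-p\|^2\le\|x_n-p\|^2-\gamma(1-\kappa)(1-\tau)\|(T^n-I)Ax_n\|^2+\gamma\big(\mu_n\phi(\|Ax_n-Ap\|)+\xi_n\big).\tag{2.6}$$
Inequality (2.6) follows by expanding the square and using Definition 1.1. The term subtracted in it is at least $\|u_n-x_n\|^2/(2s)$. Hence
$$\|u_{n+1}-p\|^2\le a\|u_n-p\|^2+\alpha\|y_n-p\|^2-\tfrac12D_n.$$
By invariance, $\rho(y_n)-\rho(z_n)=\|z_n-p\|^2-\|y_n-p\|^2$. Using (1.1) for $E$ and (1.4) for $g^n$, we get
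$$\begin{aligned}
&\|u_{n+1}-p\|^2+\rho(y_n)-\|u_n-p\|^2-\rho(z_n)\\
&\quad\le\alpha\big(\|z_n-p\|^2-\|u_n-p\|^2\big)+a\big(\|z_n-p\|^2-\|y_n-p\|^2\big)-\tfrac12D_n\\
&\quad\le\alpha\beta b_n^2+a\beta(e_n+b_n)^2-\tfrac12D_n\le2\beta b_n^2-(\tfrac12-2\beta)D_n.
\end{aligned}$$
Moreover $\|u_{n+1}-y_n\|^2\le(ae_n+\|v_n\|)^2\le2sD_n$. As $Ey_n=y_n$, it follows that $\|z_{n+1}-y_n\|^2\le8sD_n$ and $b_{n+1}^2\le9D_n$. Integrating Lemma 1.4 over $h$ yields
$$\rho(z_{n+1})-\rho(y_n)\le\tfrac8{100}D_n+C\beta s\log(1/s)\,r(z_n)^2.$$
Adding these estimates proves (2.5).

**The proof of conclusion (I).** We show that, for many $n$, the displacement under $g^n$ controls the distance to $\Gamma$.

(1) For $x\in K$ let $X(h)=hx-\bar x$, and let $\hat x(\chi)=\int X\bar\chi\,dh\in\mathbb C^d$ for each character $\chi$ of $\mathcal G$. Thus $\hat x(1)=0$ and $\sum_\chi\|\hat x(\chi)\|^2=r(x)^2$. Call $\chi$ *active at $x$* if
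$$\|\hat x(\chi)\|\ge r(x)/(2\sqrt d)>0.$$
First we prove that some character is active at each $x$ with $r(x)>0$.

By (1.4), $\big|\|hkx-hly\|^2-\|kx-ly\|^2\big|\le16\beta(r(x)+r(y))^2$ for $x,y\in K$. Centering the difference in both variables $k,l$ gives
$$|\langle X(hk),Y(hl)\rangle-\langle X(k),Y(l)\rangle|\le32\beta(r(x)+r(y))^2.\tag{2.7}$$
The positive kernel $\langle X(k),X(l)\rangle$ has rank at most $d$ and trace $r(x)^2$. Its $L^2$ norm is therefore at least $r(x)^2/\sqrt d$. Averaging (2.7) over $h$ shows that it is uniformly within $C\beta r(x)^2$ of $\sum_\chi\|\hat x(\chi)\|^2\chi(k)\bar\chi(l)$. Hence $\sum_\chi\|\hat x(\chi)\|^4\ge r(x)^4/(4d)$, which proves the assertion.

(2) Next we prove that at most $d$ characters are active anywhere in $K$. Let $\chi$ be active at $x$, put $w=\hat x(\chi)$, and set
$$x'=\int\big(1+\tfrac12\operatorname{Re}\chi(k)\big)kx\,dk\in K.$$
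By Lemma 1.3, for every $h$,
$$\|hx'-\bar x-\tfrac12\operatorname{Re}(\chi(h)w)\|\le C\sqrt\beta\,r(x)\le\|w\|/100.$$
If $\chi^2\ne1$, the function $\frac12\operatorname{Re}(\chi w)$ has $\chi$-coefficient $w/4$ and $L^2$ norm $\sqrt2\|w\|/4$. If $\chi^2=1$, these are $w/2$ and $\|w\|/2$. In either case,
$$\tfrac15\|w\|\le\|\widehat{x'}(\chi)\|\le\tfrac35\|w\|,\qquad r(x')\le2\|\widehat{x'}(\chi)\|.$$
So $\chi$ is active at $x'$, and the construction can be repeated. For every sufficiently small $t>0$ it produces a point $y$ with $t\le\|\hat y(\chi)\|\le5t$ and $r(y)\le10t$.

Suppose that $\chi_0,\dots,\chi_d$ are distinct active characters. Choose such points with a common $t$, and let $w_0,\dots,w_d$ be the corresponding coefficients. Apply (2.7) to the $i$th and $j$th points, multiply the difference by $\bar\chi_i(k)\chi_j(l)$, and integrate over $k,l,h$. This gives $|\langle w_i,w_j\rangle|\le C\beta t^2<t^2/d$ for $i\ne j$. The Gram matrix of these $d+1$ vectors in $\mathbb C^d$ is then strictly diagonally dominant, a contradiction.

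(3) Call $n$ *good* if $|\chi(g)^n-1|\ge1/(4d^2)$ for every active $\chi$. We claim that there is an $M$ such that any $M$ consecutive positive integers include at least $M/(4d)$ good ones.

Each active $\chi$ has $\chi(g)\ne1$, because the powers of $g$ are dense. Whenever $\chi(g)$ is a root of unity, choose a prime dividing its order. The integers divisible by none of these primes have density at least
$$\prod_{j=2}^{d+1}(1-1/j)\ge\frac1{2d},$$
and they satisfy $\chi(g)^n\ne1$ for all active $\chi$. For each $\chi$, the integers with $0<|\chi(g)^n-1|<1/(4d^2)$ have density at most $1/(8d^2)$. All these densities are attained uniformly over long intervals, by periodicity or by Weyl's theorem. Since $1/(2d)-1/(8d)>1/(4d)$, the claim follows.

For good $n$ and $x\in K$, step (1) and Parseval's identity give
$$\|g^nx-x\|\ge\tfrac12\|X(\cdot\,g^n)-X\|_{L^2}\ge\frac{r(x)}{16d^{5/2}}.\tag{2.8}$$

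(4) Finally we conclude. Lemma 1.3 gives $r(\bar x)\le r(x)/2$, while $\|x-\bar x\|\le4r(x)$. Iterating $x\mapsto\bar x$, in the manner of Goebel and Kirk [11], we obtain $\operatorname{dist}(x,F(S))\le8r(x)$. Since $\Gamma=F(S)$, (2.8) implies that for good $n$,
$$\operatorname{dist}(u_n,\Gamma)\le b_n+8r(z_n)\le Cd^{5/2}(e_n+b_n).$$
Let $\Phi_n=\inf_{p\in\Gamma}\Phi_p(u_n)$. By (2.4), the infimum can be restricted to a bounded set independent of $n$. Thus (2.4) and (2.5) give, with $c,C$ independent of $c_0$,
$$\Phi_{n+1}\le\exp\big(Cc_0ad^{-6}-cad^{-5}\mathbf 1_{\{n\text{ good}\}}\big)\Phi_n+o(1).$$
For small $c_0$, step (3) yields $\Phi_{n+M}\le\theta\Phi_n+o(1)$ with a fixed $\theta<1$. Therefore $\Phi_n\to0$. Uniform Lipschitz continuity and (1.2) now give $\operatorname{dist}(x_n,\Gamma)\to0$.

**The proof of conclusion (II).** Here $r(z_n)\le2q\|gz_n-z_n\|$, and
$$\|gz_n-z_n\|\le2\|g^{n+1}u_n-y_n\|\le C(e_n+e_{n+1}+\|v_n\|).$$
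So the term containing $r(z_n)$ in (2.5) is at most $c_1(D_n+ae_{n+1}^2)$, where $c_1=Cc_0$. Put $W_n=\Phi_p(u_n)-c_1ae_n^2$. Since $e_n\le3\|u_n-p\|$, for small $c_0$ we have $W_n\ge\|u_n-p\|^2/4$ and
$$W_{n+1}\le(1+4\delta_n)W_n-\tfrac18D_n-\tfrac1{200}b_n^2+\delta_n.$$
Hence $W_n$ converges, and $e_n$, $b_n$, $v_n$ and $r(z_n)$ tend to zero. Thus $\|u_n-p\|$ and $\|x_n-p\|$ have a common limit for every $p\in\Gamma$. By (2.6), $(T^n-I)Ax_n\to0$.

Also $u_{n+1}-u_n\to0$ and $x_{n+1}-x_n\to0$. Comparing consecutive exponents and using uniform Lipschitz continuity gives $(I-S)u_n\to0$ and $(I-T)Ax_n\to0$. By [4, Proposition 1.7], $I-S$ and $I-T$ are demiclosed at zero. So every weak cluster point of $\{x_n\}$ lies in $\Gamma$, and Opial's lemma gives weak convergence. ∎

**Corollary 2.3** Let $d\ge2$, $0<\beta\le1/2$ and $0\le t\le1/2$. Consider all problems satisfying conditions 1–3 with $H_1=\mathbb R^d$, $\Gamma=F(S)$ and $\tau\le t$. Let $m_d(\beta,t)$ be the supremum of the values $1-\alpha$ for which some such problem has a bounded trajectory with $\operatorname{dist}(x_n,\Gamma)\not\to0$. Then
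$$\max\{e^{-C/\beta},\ c\beta t\}\le m_d(\beta,t)\le\max\{e^{-c/(d^6\beta)},\ Cd^6\beta t\log(1/t)\},$$
where $t\log(1/t)=0$ for $t=0$.

**Proof** For the lower bound, extend the mappings of Theorem 2.1(I) and (II) to $\mathbb R^d$ by $(z,y)\mapsto(Sz,0)$. For the upper bound, the case $a>1/2$ is covered by (1.3). If $a\le1/2$, apply Theorem 2.2(I) with $s=\max\{a,t\}$. ∎

**Remark 2.4** The condition used in [2–4] gives only $m_d(\beta,t)\le\beta$. Corollary 2.3 shows that $m_d(\beta,0)=\exp(-\Theta_d(1/\beta))$, while for fixed $t>0$ a single redundant linear constraint restores the order $\beta$. Theorem 2.1(III) shows that the two steps in (1.2) behave differently: $\gamma$ needs a margin of order $\kappa$ even when $S=I$. The wider parameter ranges of Cegielski [12] concern a different scheme, with fixed operators and an additional outer relaxation.

Theorem 2.2 concerns constant steps. Conclusion (I) assumes boundedness, and it does not assert convergence of the whole sequence when $\Gamma$ has more than one point. We do not claim it in infinite dimensions or for $\Gamma\ne F(S)$. Neither the power $d^6$ nor the factor $\log(1/t)$ is claimed to be optimal.
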